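# SHARP GUARANTEES FOR QUALITY-BLIND STOPPING OF AGENTIC AI LOOPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agentic loop revises an artifact without seeing its true quality, and the LOOPSTOP rule of Wang & Woisetschläger (2026) ends the loop when its updates lose their common direction. The known guarantee for this rule assumes properties of its internal statistics that fail even for simple independent updates. In this paper, we prove guarantees from assumptions on the updates themselves, which may be dependent, heavy-tailed, and of any dimension. We first show that the worst-case false-stop probability of LOOPSTOP decays exponentially exactly when the squared signal-to-noise ratio $r$ exceeds $1/\lambda$, where $\lambda$ is its decay factor. We determine the exponent within a factor of four, and we bound the delay. We then construct a rule, named PAIRSTOP, whose expected delay is at most $D$ and whose false-stop probability over $n$ rounds is at most $n(1+r)^{-D/2+O(\sqrt D)}$. A matching lower bound shows that no quality-blind detector can improve the leading term or the order of the $\sqrt D$ term.

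## 1 INTRODUCTION

A loop of proposals and evaluations has to be ended by a program that usually cannot measure the quality of the result. Wang & Woisetschläger (2026) represent each round's edit by a vector, called its *update*. Their rule LOOPSTOP computes a normalized coherence $y_k\in[0,\tau]$ from roughly the last $\tau$ changes. It accumulates the shortfall of $y_k$ below a reference value, which is capped at $\kappa$, and stops when the sum reaches $\Lambda^*$.

Their Theorem 3 bounds the probability of a false stop within $n$ changing rounds by $n^2\exp(-8\Lambda^*\delta/\tau^2)$. One version assumes that the $y_k$ are independent with means at least $\kappa+\delta$. The arXiv version assumes this mean conditionally on every past. Both versions bound the delay when every $y_k$ after settling is at most 1. However, consecutive statistics share almost all of their data, and these hypotheses already fail when the updates are coin flips (Section 3.1). The theorem also leaves open how well any rule could do. This leads to the following question.

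> *Given only that the updates have a certain signal-to-noise ratio, how rarely can a quality-blind detector stop too early while meeting a prescribed delay?*

We answer it with three contributions.

**Sharp analysis of LOOPSTOP (Theorems 1 and 2).** We remove the hypotheses on the $y_k$ and use no approximation of their means. Two conditional moments of the updates give the false-stop bound $6n\exp(-s\Lambda^*)$ with an explicit $s$. Its range of validity is exact. Its exponent is optimal within a factor of four, and the factor tends to one as the memory grows.

**The stopping rule PAIRSTOP (Theorem 3).** We normalize the inner product of each pair of updates separately. The resulting rule gains $\frac12\log(1+r)$ in the false-stop exponent per round of delay, simultaneously for all $r$ above a chosen level. LOOPSTOP gains at most $1/e$, however large $r$ is.

**A lower bound for all detectors (Theorem 4).** PAIRSTOP is minimax optimal in the leading term and in the order of the second term.

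**Related work.** Cumulative sums are due to Page (1954), and delay lower bounds and window-limited rules were developed by Lorden (1971) and Lai (1998). Mei (2006) fixes the delay and optimizes false alarms over an unknown pre-change parameter, and we adopt this formulation. Shin et al. (2024) control false alarms nonparametrically with supermartingales started at every round, which we also use. Ram & Ramdas (2026) prove a general first-order lower bound and attain it for independent bounded scalars with a known baseline mean. The leading term of Theorem 4 is a bound of that known type. What is new is a closed-form rule that attains it for dependent, unbounded vectors of unknown direction and scale, with a tight second-order rate.

Square-root corrections are familiar from two-sided sequential testing (Hoeffding, 1960). The constant $\frac12\log(1+r)$ also arises in Gaussian $t$-tests, with the two hypotheses exchanged (Wang & Ramdas, 2023). Our supermartingale factors are standard second-moment e-values (Ramdas & Wang, 2024). Our statistic is a kernel mean embedding (Gretton et al., 2012), related to spatial-sign statistics (Wang et al., 2015).

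## 2 WHAT WE ASSUME ABOUT THE UPDATES

Let $u_t\in\mathbb R^m$ denote the update of round $t=1,2,\ldots$, which is zero when the artifact is unchanged. None of our bounds depends on $m$. The *past* of an update contains everything observed before it. A *detector* is a possibly randomized stopping time of the observations.

**Assumption 1** (an improving sequence with ratio $r>0$)**.** *There are a unit vector $\mathbf e$ and a number $\mu>0$, fixed before the sequence starts, such that each of its updates $u$ satisfies*
$$\mathbb E[\langle u,\mathbf e\rangle\mid\text{past}]\ge\mu,\qquad \mathbb E[\|u\|^2\mid\text{past}]\le(1+1/r)\mu^2 .$$

For independent and identically distributed (i.i.d.) updates, this says exactly that $\|\mathbb Eu\|^2\ge r\,\mathbb E\|u-\mathbb Eu\|^2$. The detector is given neither $\mathbf e$ nor $\mu$. The word "improving" refers only to the common direction, since the sign of the quality change cannot be inferred (Wang & Woisetschläger, 2026, Theorem 1).

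**Assumption 2** (a loop that has settled at round $t_1$)**.** *For every $t>t_1$, the updates $u_t$ and $-u_t$ have the same distribution given the past.*

Assumption 2 allows rejections and requires no moments. A zero mean alone would not suffice. The update that equals $\mathbf e$ with probability $1-\epsilon$ and $-(1-\epsilon)\mathbf e/\epsilon$ otherwise has mean zero. As $\epsilon\to0$, it becomes indistinguishable from a noiseless improving loop over any fixed horizon.

Appendix A contains the proofs of all the results.

## 3 LOOPSTOP UNDER DEPENDENT STATISTICS

### 3.1 The Rule

Fix an integer memory $\tau\ge2$, and let $\lambda=(\tau-1)/(\tau+1)$ and $\kappa=(\tau+1)/2$. Then $\kappa=1/(1-\lambda)$ and $\tau=(1+\lambda)\kappa$. Let $v_1,v_2,\ldots$ denote the *changes*, i.e., the non-zero updates. Starting from zero, let
$$Z_k=\lambda Z_{k-1}+v_k,\qquad Q_k=\lambda Q_{k-1}+\|v_k\|^2,\qquad z_k=\lambda z_{k-1}+1 .$$
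With $M_k=Z_k/z_k$ and $V_k=Q_k/z_k$, the coherence is $c_k=\|M_k\|^2/V_k\in[0,1]$. The squared weights of these averages sum to $w_{k-1}=(1+\lambda^k)/(\tau(1-\lambda^k))$, and
$$y_k=\frac{c_k}{w_{k-1}}=\frac{1+\lambda}{1+\lambda^k}\cdot\frac{\|Z_k\|^2}{Q_k}.\tag{1}$$

The *warm-up* ends at the $\tau$-th change. A smoothed statistic $\bar y$ starts at 1 and becomes $\lambda\bar y+(1-\lambda)y_k$ at the $k$-th change. After the warm-up, an unchanged round replaces it by $\lambda\bar y+1-\lambda$. The peak $y^*$ is the maximum of 1 and the values of $\bar y$ from the warm-up on.

Let $\kappa(p)=\min\{\kappa,1+\tau(p-1)/2\}$. After the warm-up, a change scores $X_t=\kappa(y_t^*)-y_k$ and an unchanged round scores $X_t=\kappa-\min\{\bar y_t,\kappa\}$. The sum $\Lambda_t=(\Lambda_{t-1}+X_t)^+$ starts from zero at the warm-up, and the rule stops when $\Lambda_t\ge\Lambda^*$. For a tolerated delay $D$, it uses $\Lambda^*=(\kappa-1)D-\kappa$. Its separate provision for long runs of rejections before the warm-up plays no role here.

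**Why hypotheses on the statistics are restrictive.** Take i.i.d. updates $\pm\mathbf e$ with both signs possible. After a long alternating run, the next statistic is at most $(1+2\lambda)^2/\tau+o(1)<\kappa$, whichever sign follows. After a long constant run, it is close to $\tau$. The $y_k$ are therefore dependent, their conditional means can fall below $\kappa$ however biased the coin is, and they exceed 1 even when the coin is fair.

### 3.2 The False-Stop Probability and the Delay

**Theorem 1** (guarantees for LOOPSTOP from the updates alone)**.**

*(i) Let the changes satisfy Assumption 1 with $r>1/\lambda$, and let*
$$s=\Big(\kappa^2+\frac{\tau}{\lambda r-1}\Big)^{-1}.$$
*If every round changes the artifact, LOOPSTOP stops within $n$ rounds with probability at most $6n\exp(-s\Lambda^*)$. More generally, for $0\le\gamma<\Lambda^*$, consider the event that it stops after the warm-up and within the first $n$ rounds, with unchanged rounds having added at most $\gamma$ since $\Lambda_t$ was last zero. This event has probability at most $6n\exp(-s(\Lambda^*-\gamma))$.*

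*(ii) Let $t_1$ be past the warm-up, with $k_1$ changes and $y^*_{t_1}\ge p>1$. Include the magnitudes of all later changes in the past. Suppose that Assumption 2 holds, that every later round is unchanged with the same conditional probability $\pi\in[0,1]$, and that $Q_k\le GQ_{k_1}$ for all $k\ge k_1$. Then the expected number of rounds from $t_1$ to the stop is at most*
$$\frac{\Lambda^*+2\tau^2+\kappa\log G}{\kappa(p)-1}.$$

Part (i) rests on a quadratic potential of $(M_k,V_k)$. Multiplying the exponentiated scores by this potential gives a supermartingale, although a single score can have a positive conditional mean. Part (ii) covers all bounded symmetric i.i.d. updates, including those with rejections. It keeps the rate $\kappa(p)-1$ of the earlier theorem without requiring $y_k\le1$, at the price of a larger additive constant.

### 3.3 The Limits of LOOPSTOP

Let $s^*(r)$ denote the supremum of the exponents $\sigma\ge0$ for which the probability of stopping within $n$ rounds has a bound $Cn^C\exp(-\sigma\Lambda^*)$. The bound must hold, with a single $C$, for all $n$ and $\Lambda^*$ and all i.i.d. non-zero updates that satisfy Assumption 1.

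**Theorem 2** (the threshold and the exponent are sharp)**.** *If $r\le1/\lambda$, then $s^*(r)=0$. If $r>1/\lambda$, then*
$$s\le s^*(r)\le\min\Big\{\frac{\log(1/\lambda)}{\kappa},\ \frac{2\log(\lambda r)}{\tau}\Big\}<4s .$$
*For fixed $r>1$, $s^*(r)/s\to1$ as $\tau\to\infty$.*

The reference value $\kappa$ was designed for a threshold of $r=1$, using an approximation of the mean coherence. The true worst-case threshold is $1/\lambda$, which is $3/2$ at the default $\tau=5$.

Theorem 2 also shows that the earlier exponent cannot be kept once its hypotheses on dependence are dropped. For i.i.d. updates with $\tau=5$ and $r=9$, convexity of $\|M\|^2/V$ gives $\mathbb Ec_k\ge0.9$, so $\mathbb Ey_k\ge\kappa+0.77$ for $k>\tau$. Then $8\delta/\tau^2>0.24$, whereas $s^*(9)<0.14$.

Intuitively, one very large edit dominates $V_k$ for many rounds and is counted as evidence in all of them. The exponent per round of tolerated delay is consequently at most $(\kappa-1)\log(1/\lambda)/\kappa=\lambda\log(1/\lambda)\le1/e$.

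## 4 PAIRSTOP

### 4.1 The Pairwise Coherence

To keep a large edit from hiding the others, we give each pair of updates its own normalizer. Let
$$K(u,u')=\frac{\langle u,u'\rangle}{\max\{\|u\|,\|u'\|\}^2},\qquad C_{i,t}=\sum_{j=i}^t\sum_{l=i}^tK(u_j,u_l),$$
with $K(0,0)=0$. The statistic $C_{i,t}$ does not change when all updates are rescaled by the same factor. Define $\phi(u)\in L^2((0,\infty);\mathbb R^m)$ by
$$\phi(u)(x)=\sqrt2\,x^{-3/2}\,\mathbf 1[\|u\|\le x]\,u .\tag{2}$$
Integration gives $\langle\phi(u),\phi(u')\rangle=K(u,u')$. Hence $C_{i,t}=\|\sum_{j=i}^t\phi(u_j)\|^2$, with $\|\phi(u)\|\le1$ and $\phi(-u)=-\phi(u)$.

Let $I=I(r)=\frac12\log(1+r)$ and
$$a(r)=\bigg[\Big(1+\frac{\log2}{I}\Big)^2\Big(1+\operatorname{artanh}\frac{e^{-I}}2\Big)+\frac{2\log2-1}{I^2}\bigg]^{1/2}.$$
This function decreases in $r$, and $a(1)<4$. The following deterministic inequality is the main tool.

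**Lemma 1** (a small pairwise coherence is evidence against every direction)**.** *For every $r>0$, every unit vector $\mathbf e$, and all $u_1,\ldots,u_N\in\mathbb R^m$,*
$$\sum_{j=1}^N\log\frac{1+(1+r)\|u_j-\mathbf e\|^2}{2}\ \ge\ I\,\Big(N-a(r)\sqrt{C_{1,N}}\Big).$$

At the correct direction and scale, the left side is the logarithm of a supermartingale. The right side involves neither the direction nor the scale, so the detector does not need to estimate them.

### 4.2 The Round at Which PAIRSTOP Stops

PAIRSTOP has two settings, namely the smallest ratio $r_0>0$ to be protected and an integer delay $D$. Take $a\ge a(r_0)$ and
$$D^*=D-a\sqrt D-(a+1)^2,$$
where $D$ is large enough that $D^*>0$. **PAIRSTOP stops at the first round $t$ at which**
$$\max_{\max\{0,\,t-2D\}<i\le t}\Big(t-i+1-a\sqrt{C_{i,t}}\Big)\ \ge\ D^*.\tag{3}$$
It stores $2D$ updates and takes $O(Dm)$ operations per round. A rejected round simply enters as $u_t=0$.

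**Theorem 3** (the false-stop probability and the delay of PAIRSTOP)**.**

*(i) Let $r\ge r_0$. Suppose that every block of $2D$ consecutive rounds satisfies Assumption 1, with $\mathbf e$ and $\mu$ allowed to depend on the block and its past. Then PAIRSTOP stops within $n$ rounds with probability at most $n(1+r)^{-D^*/2}$.*

*(ii) Under Assumption 2, the expected number of rounds from $t_1$ to the stop is at most $D$, conditionally on any history up to $t_1$.*

*(iii) Suppose instead that $u_t=F(\xi_{t-1},\xi_t)$ for $t>t_1$, where $(\xi_t)_{t\ge t_1}$ is a stationary reversible Markov chain and $F(\xi,\xi')=-F(\xi',\xi)$. For every integer $N\in(D^*,2D]$, the delay exceeds $N$ with probability at most $a^2N/(N-D^*)^2$.*

Part (i) allows the direction to turn and the edits to shrink over time. Part (ii) needs no warm-up, no demonstrated peak, and no condition on magnitudes or acceptance rates. Part (iii) covers a loop that moves among artifacts and undoes its own edits. Its delay is at most $D+O(\sqrt D)$ at any fixed confidence level, however slowly the chain mixes.

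### 4.3 What Any Quality-Blind Detector Can Achieve

Let $\theta=r/(1+r)$ and $\chi=\operatorname{artanh}\sqrt\theta$. Consider i.i.d. updates in $\{\mathbf e,-\mathbf e\}$, all accepted, with the artifact determined by their sum. Under $\mathbb P_0$ the signs are fair, so Assumption 2 holds. Under $\mathbb P_\pm$ the mean is $\pm\sqrt\theta\,\mathbf e$, so Assumption 1 holds with ratio $r$.

**Theorem 4** (a lower bound for every detector)**.** *Let $T$ be a detector and $D\ge2$ an integer.*

*(i) If $\mathbb E_0T\le D$, then*
$$\max_\pm\mathbb P_\pm(T\le D^2)\ge\min\Big\{\frac{e^{-ID/2}}D,\ \frac14\exp\Big(-ID+\chi\big(\sqrt{D/6}-2\big)\Big)\Big\}.$$

*(ii) If the expected remaining number of rounds under $\mathbb P_0$ is at most $D$ after every history, then*
$$\mathbb P_+(T\le n)\ge1-\big(1-\tfrac12e^{-ID-2\chi}\big)^{\lfloor n/D^2\rfloor}.$$

Consider all detectors with the delay guarantee of Theorem 3(ii). Let $p^*(n,D,r)$ denote the infimum, over these detectors, of the worst-case probability of stopping within $n$ rounds under Assumption 1. For fixed $r>0$, $D\to\infty$, and $D^2\le n\le e^{\sqrt D}$, Theorems 3 and 4(i) give
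$$\boxed{\ \log p^*(n,D,r)=-\frac D2\log(1+r)+\Theta(\sqrt D).\ }$$
A single instance of PAIRSTOP attains this rate for every $r\ge r_0$. Theorem 4(ii) shows that linear growth in $n$ is also unavoidable over longer horizons.

## 5 CONCLUSION

We have replaced the hypotheses on the statistics of LOOPSTOP by conditions on the updates, found its exact signal-to-noise threshold, and determined the optimal trade-off between false stops and delay, which PAIRSTOP attains. Our results are theoretical and are informative at moderate or long delays. For example, $a=4$ requires $D\ge55$. The constant of the $\sqrt D$ term and the best rule at very short delays remain open.

## A PROOFS OF THE RESULTS IN THE MAIN TEXT

We use the inequality of Ville (1939), which states that a non-negative supermartingale with initial mean $H$ ever reaches $x>0$ with probability at most $H/x$. Auxiliary symbols are local to each proof.

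### A.1 Proof of Theorem 1(i)

The statistics are scale invariant, so we take $\mu=1$. If there are finitely many changes, we extend them by copies of $\mathbf e$. Let
$$\eta=1-\lambda,\qquad b=1+\lambda,\qquad\beta=\frac{\lambda r-1}{\eta},\qquad\alpha=\frac\beta{\beta+b},\qquad H=\frac b\alpha .$$
Then $s=\alpha\eta/\kappa$. Since $1+1/r+\beta\eta/r=b$ and $1/\alpha-1=b/\beta$,
$$H=1+1/r+\beta(1/\alpha-1)^2+\beta\eta/r.\tag{A.1}$$

**The potential.** Let $g_k=(1/\alpha-\langle M_k,\mathbf e\rangle)^+$ and $h_k=V_k+\beta g_k^2$. By the Cauchy–Schwarz inequality,
$$\alpha^{-2}\le(\|M_k\|+g_k)^2\le(c_k+1/\beta)\,h_k .$$
Multiplying by $b\alpha$ gives
$$H\le P_kh_k,\qquad\text{where } P_k=1-\alpha+\alpha bc_k\le2.\tag{A.2}$$

**A single change.** Let $\zeta_k$ be $\langle v_k,\mathbf e\rangle$ minus its conditional mean. By Assumption 1, $\langle v_k,\mathbf e\rangle\ge1+\zeta_k$, and $\zeta_k$ has conditional variance at most $1/r$. The weight of $v_{k+1}$ in $M_{k+1}$ is $\eta\omega$, where $\omega=1/(1-\lambda^{k+1})\ge1$. Therefore
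$$g_{k+1}\le\big|(1-\eta\omega)g_k+\eta\omega(1/\alpha-1)-\eta\omega\zeta_{k+1}\big|.$$
Write $\mathbb E_k$ for the mean given the past of $v_{k+1}$. Convexity of the square gives
$$\mathbb E_kg_{k+1}^2\le(1-\eta\omega)g_k^2+\eta\omega(1/\alpha-1)^2+\eta^2\omega^2/r .$$
Also $\mathbb E_kV_{k+1}\le(1-\eta\omega)V_k+\eta\omega(1+1/r)$. By (A.1), $\mathbb E_kh_{k+1}\le(1-\eta\omega)h_k+\eta\omega^2H$. Then (A.2) gives
$$\frac{\mathbb E_kh_{k+1}}{h_k}\le1-\eta\omega+\eta\omega^2P_k\le1+\eta\alpha(bc_k-1)+\eta(\omega-1)(2\omega+1).$$

For $k>\tau$, let $x=\lambda^k$. Since $\log(1/\lambda)=2\operatorname{artanh}(1/\tau)\ge2/\tau$, we have $x\le e^{-2}$. Hence
$$(\omega-1)(2\omega+1)\le\frac{x(3-x)}{(1-x)^2}\le4x,\qquad bc_k-\frac{y_k}\kappa=bc_k\frac{2x}{1+x}\le4x .$$
Substituting and using $1+z\le e^z$,
$$\mathbb E_kh_{k+1}\le h_k\exp\big(-s(\kappa-y_k)+8\eta\lambda^k\big).\tag{A.3}$$

**Blocks of changes.** Fix $i>\tau$. By (A.3),
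$$L_j=h_j\exp\sum_{k=i}^{j-1}\big(s(\kappa-y_k)-8\eta\lambda^k\big),\qquad j\ge i,$$
is a non-negative supermartingale. The $\zeta_k$ are centered and orthogonal, so $\mathbb Eg_i^2\le(1/\alpha-1)^2+w_{i-1}/r$. Moreover,
$$w_{i-1}\le\frac{1+e^{-2}}{\tau(1-e^{-2})}<\frac4{3\tau}\le\frac b\tau=\eta .$$
Thus $\mathbb EL_i\le H$ by (A.1). We also have $h_j\ge H/2$ by (A.2), and $\sum_{k>\tau}8\eta\lambda^k\le8e^{-2}<\log3$. For every $z>0$, Ville's inequality now gives
$$\mathbb P\Big(\sum_{k=i}^j(\kappa-y_k)\ge z\text{ for some }j\ge i\Big)\le6e^{-sz}.$$

On the event in the theorem, the changes since the last zero of $\Lambda_t$ form a block that starts at some $i\in(\tau,n]$ and scores at least $\Lambda^*-\gamma$. Each of its scores is at most $\kappa-y_k$. A union bound over $i$ completes the proof. □

### A.2 Proof of Theorem 1(ii)

Let $R_0=0$ and $R_k=\lambda^2R_{k-1}+\|v_k\|^2$. For $k\ge2$, let
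$$q_k=R_k/Q_k\in(0,1),\qquad d_k=(\|Z_k\|^2-R_k)/Q_k\in[-1,\kappa].$$
By (1), $y_k\le(1+\lambda)(q_k+d_k)$. All $Q_k$ and $R_k$ are determined by the magnitudes, so they belong to the past.

**The diagonal term.** Let $\Phi_k=\log(Q_k-\lambda R_k)$. The identity $Q_k-R_k=\lambda(Q_{k-1}-\lambda R_{k-1})$ gives
$$\Phi_k-\Phi_{k-1}=\log\frac{\lambda(1-\lambda q_k)}{1-q_k}.$$
The right side is convex in $q_k$. It vanishes at $q_k=1/(1+\lambda)$, with slope $(1+\lambda)(1-\lambda^2)/\lambda$. Its tangent there yields
$$(1+\lambda)q_k-1\le\frac\lambda{1-\lambda^2}(\Phi_k-\Phi_{k-1}).$$

**The cross terms.** Write $\mathbb E'$ for the mean given the past and given that the round makes change $k+1$. By symmetry, $\mathbb E'd_{k+1}=\lambda^2Q_kd_k/Q_{k+1}$. Let $b_k=\sum_{j\ge1}\lambda^{2j}Q_k/Q_{k+j}$, which lies in $[0,\kappa-1]$ because $Q_{k+j}\ge\lambda^jQ_k$. Then $\mathbb E'[(1+b_{k+1})d_{k+1}]=b_kd_k$. Combining the two terms,
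$$\mathbb E'[y_{k+1}-1+\Psi_{k+1}]\le\Psi_k,\qquad\text{where }\Psi_k=(1+\lambda)b_kd_k-\frac{\lambda\Phi_k}{1-\lambda^2}.\tag{A.4}$$

**All rounds.** Let $k_t$ count the changes up to round $t$. Let $J_t=y_{k_t}-1$ on a changing round and $J_t=\bar y_t-1$ otherwise, so that $X_t\ge\kappa(p)-1-J_t$. With $c=\pi\lambda/(1-\lambda)$, the recursion for $\bar y$ gives
$$\mathbb E[J_t+c(\bar y_t-\bar y_{t-1})\mid\text{past}]=(1+\pi\lambda)\,\mathbb E\big[\mathbf 1[u_t\ne0](y_{k_t}-1)\mid\text{past}\big].$$
Let $\Pi_t=(1+\pi\lambda)\Psi_{k_t}+c\bar y_t$. By (A.4), $J_t+\Pi_t-\Pi_{t-1}$ has a non-positive conditional mean.

The product $b_kd_k$ ranges over an interval of length $\kappa^2-1$, and $\bar y_t\in[0,\tau]$. Since $R_{k_1}\le Q_{k_1}$, we also have $\Phi_k-\Phi_{k_1}\le\log(\kappa G)$. Using $\log\kappa\le\kappa-1$,
$$\Pi_{t_1}-\Pi_t\le\tau^2+(\kappa-1)\big(\log(\kappa G)+\tau\big)\le2\tau^2-\kappa+\kappa\log G .$$
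Let $N$ be the delay. The first $\min\{N,n\}$ scores after $t_1$ sum to at most $\Lambda^*+\kappa$, since each score is at most $\kappa$. Optional stopping gives
$$(\kappa(p)-1)\,\mathbb E\min\{N,n\}\le\Lambda^*+2\tau^2+\kappa\log G .$$
Letting $n\to\infty$ proves the claim. □

### A.3 Proof of Theorem 2

Theorem 1(i) gives $s^*\ge s$. For the upper bounds we use scalar updates. If all updates equal 1, then $\bar y\to\tau>2-1/\tau$. Hence there is a $k_0\ge\tau$, depending only on $\tau$, such that $k_0$ initial ones fix the reference value at $\kappa$. The rule has then stopped by the end of any later block whose scores $\kappa-y_k$ sum to at least $\Lambda^*$.

**A single large edit.** Let $\ell=\lceil\Lambda^*/\kappa+4(\kappa^2+1)\rceil$, $J=\lambda^{-\ell/2}$, and $\epsilon=\lambda^\ell/r$, with $\Lambda^*$ large. An update equals 1 with probability $1-\epsilon$, and each of $1\pm J$ with probability $\epsilon/2$. Its mean is 1 and its variance is $1/r$.

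Consider $k_0$ ones, then $1+J$, then $\ell$ ones. At $j$ rounds after the large edit, $|Z|\le\kappa+\lambda^jJ$ and $Q\ge\lambda^jJ^2$. By (1), $y\le4(\kappa^2\lambda^{\ell-j}+\lambda^j)$. The scores for $j=0,\ldots,\ell$ therefore sum to at least $\kappa(\ell+1)-4\kappa(\kappa^2+1)\ge\Lambda^*$. This path has length $O(\Lambda^*)$, and its probability is $\frac\epsilon2(1-\epsilon)^{k_0+\ell}\ge\lambda^\ell/(4r)$ for large $\Lambda^*$. Thus $s^*\le\log(1/\lambda)/\kappa$.

**Many small edits.** Let the $B_k$ be i.i.d. Bernoulli with mean $r/(1+r)$, and let $v_k=B_k+\epsilon(1-B_k)$ with $0<\epsilon<1$. These updates have ratio at least $r$. Condition on $B_1=\cdots=B_{k_0}=1$, whose probability is a positive constant.

As $\epsilon\to0$, the upper bound $(1+\lambda)Z_k^2/Q_k$ on $y_k$ tends to $(1+\lambda)\sum_{j<k}\lambda^jB_{k-j}$. Each $B_i$ has total weight at most $\tau$ in these limits. A fixed horizon has finitely many paths, so for small enough $\epsilon$, throughout that horizon,
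$$\sum_{k=k_0+1}^{k_0+j}(\kappa-y_k)\ge W_j-\tau k_0-1,\qquad W_j=\sum_{k=k_0+1}^{k_0+j}(\kappa-\tau B_k).$$

Let $\psi(\sigma)=\mathbb Ee^{\sigma W_1}$, and suppose that $\sigma>0$ and $\psi(\sigma)\ge1$. Strict convexity and $\psi(0)=1$ give $\psi'(\sigma)>0$. Under the measure with density $e^{\sigma W_j}/\psi(\sigma)^j$, the walk therefore has a positive drift. It reaches $z=\Lambda^*+\tau k_0+1$ within $O(\Lambda^*)$ steps with probability at least $1/2$. Its overshoot is at most $\kappa$, so the original probability of this event is at least $\frac12e^{-\sigma(z+\kappa)}$. Hence $s^*\le\sigma$.

The steps of $W$ are $\kappa$ and $-\lambda\kappa$. With $x=\sigma\kappa$, the condition $\psi(\sigma)\ge1$ says that $(e^x-1)/(1-e^{-\lambda x})\ge r$. We have
$$\frac{e^x-1}{1-e^{-\lambda x}}=e^{\sigma\tau/2}\frac{\sinh(x/2)}{\sinh(\lambda x/2)}\ge\frac{e^{\sigma\tau/2}}\lambda .$$
Every $\sigma>0$ therefore qualifies if $r\le1/\lambda$, and $\sigma=2\log(\lambda r)/\tau$ qualifies otherwise.

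**The comparison.** Since $\lambda\ge1/3$, the minimum in the theorem divided by $s$ is at most
$$\frac{\log(1/\lambda)}{1-\lambda}+\frac{2\log(\lambda r)}{\lambda r-1}\le\frac32\log3+2<4 .$$
For fixed $r>1$, both $s$ and $\log(1/\lambda)/\kappa$ equal $(1+o(1))/\kappa^2$ as $\tau\to\infty$. □

### A.4 Proof of Lemma 1

Let $R=1+r=e^{2I}$ and $E(u)=(1+R\|u-\mathbf e\|^2)/2$. For $x\ge0$, let
$$E_\pm(x)=\frac{1+R(1\pm x)^2}2,\qquad L(x)=I-\log E_-(x),\qquad U(x)=\log E_+(x)-I .$$
By the Cauchy–Schwarz inequality,
$$4E_+E_-\ge\big(\sqrt R(1-x)+\sqrt R(1+x)\big)^2=4R,$$
so $L\le U$. Also $U\ge0$, since $1+R\ge2\sqrt R$.

**A function between $L$ and $U$.** Let $\Gamma=I+\log2$ and $\epsilon=e^{-\Gamma}$, and define
$$G(x)=\Gamma\min\Big\{\frac x{1-\epsilon},\,1,\,\frac{1+\epsilon}x\Big\},\qquad g=\min\{U,G\}.$$
The bounds $E_-\ge1/2$ and $E_-\ge\sqrt R\,|1-x|$ give $L\le\min\{\Gamma,-\log|1-x|\}$. We check that $L\le G$ on three intervals.

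- On $[0,1-\epsilon]$, the convex function $-\log(1-x)$ lies below its chord, which is $G$.
- On $[1-\epsilon,1+\epsilon]$, we have $G=\Gamma$.
- On $[1+\epsilon,\infty)$, the function $-x\log(x-1)$ starts at $(1+\epsilon)\Gamma$ and decreases, since its derivative is $\log\frac1{x-1}-1-\frac1{x-1}<0$.

Thus $L\le g\le U$. The function $g$ is non-negative and Lipschitz, and it vanishes at 0 and at infinity.

**A single update.** For $u\ne0$, let $x=\|u\|$ and $z=\langle u,\mathbf e\rangle/x$. Then $E(u)=\frac{1+z}2E_-(x)+\frac{1-z}2E_+(x)$. With $f(x)=g(x)/x$, concavity of the logarithm gives
$$\log E(u)\ge\frac{1+z}2\big(I-g(x)\big)+\frac{1-z}2\big(I+g(x)\big)=I-f(\|u\|)\langle u,\mathbf e\rangle.\tag{A.5}$$
This also holds at $u=0$, with the last term read as zero, because $U(0)\ge0$.

**The sum.** Write $f(\|u\|)=-\int_0^\infty f'(x)\mathbf 1[\|u\|\le x]\,dx$. By (2) and the Cauchy–Schwarz inequality,
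$$\Big\|\sum_jf(\|u_j\|)u_j\Big\|^2\le C_{1,N}\cdot\frac12\int_0^\infty x^3f'(x)^2dx=C_{1,N}\cdot\frac12\int_0^\infty\Big(xg'(x)^2+\frac{g(x)^2}x\Big)dx,\tag{A.6}$$
where the cross term $-2gg'$ integrates to zero.

Integrating over the three intervals above,
$$\frac12\int_0^\infty\Big(xG'^2+\frac{G^2}x\Big)dx=\frac{\Gamma^2}2\Big(1+\log\frac{1+\epsilon}{1-\epsilon}+1\Big)=\Gamma^2(1+\operatorname{artanh}\epsilon).$$
For $x\ge1$ we have $U\ge\Gamma$, so $g=G$ there. On $(0,1)$, $g'$ equals $G'$ or $U'$ almost everywhere, and $0\le U'\le2/(1+x)$. Since $0\le g\le G$, replacing $G$ by $g$ adds at most
$$\frac12\int_0^1\frac{4x}{(1+x)^2}\,dx=2\log2-1 .$$
The right side of (A.6) is therefore at most $I^2a(r)^2C_{1,N}$. Summing (A.5) proves the lemma. □

### A.5 Proof of Theorem 3

**Part (i).** Fix a starting round $i$ and condition on its past, which fixes $\mathbf e$ and $\mu$ for that block. Let $\theta=r/(1+r)$ and $\tilde u_j=\theta u_j/\mu$. Assumption 1 gives
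$$\mathbb E[\|\tilde u_j-\mathbf e\|^2\mid\text{past}]\le\theta-2\theta+1=\frac1{1+r}.$$
With $E$ as in Appendix A.4, the product $\prod_{j=i}^tE(\tilde u_j)$ is thus a non-negative supermartingale over the block, starting from 1.

The rescaling leaves $C_{i,t}$ unchanged, and $a\ge a(r)$. If this $i$ satisfies the inequality in (3), Lemma 1 shows that the product is at least $e^{ID^*}$. By Ville's inequality, this happens with probability at most $e^{-ID^*}$. Summing over $i\le n$ proves the claim.

**Part (ii).** Condition on the history up to $t_1$. Since $\phi$ is odd, $S_N=\sum_{j=1}^N\phi(u_{t_1+j})$ is a Hilbert-space martingale with increments of norm at most 1. Let $T$ be the first $N$ with $N-a\|S_N\|\ge D^*$, and let $T'=\min\{T,2D\}$ and $x=\mathbb ET'$. Optional stopping gives $\mathbb E\|S_{T'}\|^2\le x$.

The threshold has not been reached at $T'-1$, so $T'\le D^*+1+a+a\|S_{T'}\|$. Taking means,
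$$x\le D-a^2-a+a\big(\sqrt x-\sqrt D\big).$$
Since $D^*>0$, we have $\sqrt D>a$. If $x>D$, the last term would be at most $x-D$, which is a contradiction. Hence $x\le D$, and the same inequality gives $x\le D-a^2$.

If $T\le2D$, PAIRSTOP has stopped by round $t_1+T$. If $T>2D$, then $a\|S_{T'}\|>2D-D^*\ge D$, which has probability at most $a^2x/D^2\le a^2/D$. In that case we repeat the argument from round $t_1+2D$, and so on. The expected delay is at most
$$(D-a^2)\sum_{j\ge0}(a^2/D)^j=D .$$

**Part (iii).** We use a spectral argument of the kind used for Markov type by Ball (1992). Take $t_1=0$, and let $\phi_t=\phi(u_t)$ and $b(\xi)=\mathbb E[\phi_1\mid\xi_0=\xi]$. Reversibility and antisymmetry give $\mathbb E[\phi_1\mid\xi_1]=-b(\xi_1)$.

Let $P$ be the transition operator, which is a self-adjoint contraction on the vector-valued $L^2$ space of the stationary law. By the Markov property, $\mathbb E\langle\phi_i,\phi_{i+j}\rangle=-\langle b,P^{j-1}b\rangle$ for $j\ge1$. Hence
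$$\mathbb EC_{1,N}\le N-2\sum_{i=1}^{N-1}\Big\langle b,\sum_{j=0}^{N-i-1}P^jb\Big\rangle\le N,$$
because every polynomial $1+x+\cdots+x^l$ is non-negative on $[-1,1]$. A delay above $N$ requires $a\sqrt{C_{1,N}}>N-D^*$, and Markov's inequality completes the proof. □

### A.6 Proof of Theorem 4

Let $W_t=\sum_{j\le t}\langle u_j,\mathbf e\rangle$. The likelihood ratio of $\mathbb P_\pm$ to $\mathbb P_0$ after $t$ rounds is $\exp(-It\pm\chi W_t)$. Let $B=\{T\le D^2\}$ and $T'=\min\{T,D^2\}$. From $\mathbb E_0T\le D$ we obtain
$$\mathbb P_0(B^c)\le1/D\le1/2,\qquad\mathbb E_0[T\mid B]\le D,\qquad\mathbb E_0W_{T'}^2=\mathbb E_0T'\le D .$$
The Cauchy–Schwarz inequality then gives
$$\mathbb E_0\big[|W_{T'}|\,\mathbf 1_{B^c}\big]\le1.\tag{A.7}$$

**Part (i).** The average of $\mathbb P_+(B)$ and $\mathbb P_-(B)$ is $\mathbb E_0[e^{-IT}\cosh(\chi W_T)\mathbf 1_B]$. If $\mathbb P_0(T<D/2)\ge1/D$, this is at least $e^{-ID/2}/D$.

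Otherwise, let $d=\lceil D/2\rceil$. Hölder's inequality gives $\mathbb E_0|W_d|\ge(\mathbb E_0W_d^2)^{3/2}/(\mathbb E_0W_d^4)^{1/2}\ge\sqrt{d/3}$. Since $|W_t|$ is a submartingale,
$$\mathbb E_0|W_{T'}|\ge\mathbb E_0|W_{\min\{T,d\}}|\ge\mathbb E_0|W_d|-d\,\mathbb P_0(T<d)\ge\sqrt{D/6}-1 .$$
By (A.7), $\mathbb E_0[|W_T|\mid B]\ge\sqrt{D/6}-2$. We now use $\cosh x\ge e^{|x|}/2$, $\mathbb P_0(B)\ge1/2$, and Jensen's inequality conditionally on $B$. The average is then at least $\frac14\exp(-ID+\chi(\sqrt{D/6}-2))$.

**Part (ii).** Since $\mathbb E_0W_{T'}=0$, (A.7) gives $\mathbb E_0[W_T\mid B]\ge-2$. By Jensen's inequality,
$$\mathbb P_+(B)=\mathbb E_0\big[e^{-IT+\chi W_T}\mathbf 1_B\big]\ge\tfrac12e^{-ID-2\chi}.$$
The same argument applies conditionally on any history at which the detector has not stopped. Applying it at rounds $0,D^2,2D^2,\ldots$ and multiplying the conditional probabilities of not stopping proves the claim. □
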